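\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\D}{\mathsf{D}}
\newcommand{\n}{\mathrm{n}}
\newcommand{\mgt}{\mathit{Mgt}}
\newcommand{\Syll}{\textit{Syll}}
\newcommand{\Peirce}{\textit{Peirce}}
\newcommand{\Simp}{\textit{Simp}}
\newcommand{\rmaj}{\textsf{maj}}
\newcommand{\rmin}{\textsf{min}}
\newcommand{\rdrop}{\textsf{drop}}
\newcommand{\rmove}{\textsf{move}}
\newcommand{\rdet}{\textsf{det}}
\newcommand{\dims}[1]{\langle #1\rangle}

\title{Shorter Proofs for {\L}ukasiewicz's Shortest Implicational Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the derivation of the three Tarski-Bernays axioms from
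{\L}ukasiewicz's shortest implicational axiom by condensed detachment. The best
previous solution known to us, presented by Wernhard and Bibel, has compacted
size~29, tree size~92 and height~22. We lower these values to 28, 72 and~18,
with a separate proof for each measure. For the hardest of the three goals,
hypothetical syllogism, the tree size drops from 64 to~50 and the height from
22 to~18. The compacted size~22 for that goal alone is not improved. All
derivations are given with the substitutions needed to check them by hand.
\end{abstract}

\section{Introduction}
\label{sec-intro}

Once a formula has been proven, by a person or by an automated theorem prover,
one may ask how small its proof can be made. For \emph{condensed detachment
(CD)} the question has a particularly clean form. A CD proof is a binary tree
whose leaves stand for axioms and whose inner nodes stand for applications of
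modus ponens with unification. Three measures of such a tree are in common use
\cite{veroff,wb}. The \emph{compacted size} counts the steps if lemmas may be
reused. The \emph{tree size} counts them if every lemma has to be derived anew
at each use. The \emph{height} is the number of rounds needed if independent
steps are performed in parallel.

A long-standing test case is the completeness of {\L}ukasiewicz's shortest
axiom for classical implication \cite{luk}. The task is to derive from it the
three formulas \Syll, \Peirce{} and \Simp. The central concrete result of
Wernhard and Bibel's study of proof structures \cite{wb} is a machine-found
solution, called $D_{\mathsf{29}}$, which beats the proofs of {\L}ukasiewicz
and Meredith in all three measures. Here we improve on $D_{\mathsf{29}}$ in each
of these measures. Our contributions are the following.

\begin{enumerate}
\item A joint proof of the three goals with compacted size~28, in place of~29.
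\item A proof of \Syll{} with tree size~50, in place of~64. It gives a joint
  proof with tree size~72, in place of~92.
\item A proof of \Syll{}, and a joint proof, with height~18, in place of~22.
\end{enumerate}

The first result changes a single subproof of $D_{\mathsf{29}}$. The other two
rest on a different route to \Syll. The three bounds are attained by three
different proofs, and we do not claim that any of them is minimal. We have not
found a proof of \Syll{} alone with compacted size below~22.

Section~\ref{sec-background} describes the problem and its earlier solutions.
Section~\ref{sec-basis} sets up a notation in which CD proofs can be checked
without computing unifiers. The derivations follow in Sect.~\ref{sec-proofs}.
In Sect.~\ref{sec-compare} we assemble them into the main theorem and compare
them with the earlier proofs. Section~\ref{sec-conclusion} lists what remains
open.

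\section{{\L}ukasiewicz's Problem and its Known Proofs}
\label{sec-background}

\subsection{The Axiom and the Goals}

Formulas are built from variables with the connective $\to$, which associates
to the right. The axiom and the three goals, the \emph{Tarski-Bernays axioms},
are as follows.

\begin{center}
\begin{tabular}{lll}
Name & Polish notation & Formula\\\midrule
\textit{{\L}ukasiewicz} & $\mathit{CCCpqrCCrpCsp}$ &
  $((p\to q)\to r)\to(r\to p)\to s\to p$\\
\Syll & $\mathit{CCpqCCqrCpr}$ & $(p\to q)\to(q\to r)\to p\to r$\\
\Peirce & $\mathit{CCCpqpp}$ & $((p\to q)\to p)\to p$\\
\Simp & $\mathit{CpCqp}$ & $p\to q\to p$
\end{tabular}
\end{center}

\subsection{Proofs by Logicians and by Machines}

{\L}ukasiewicz's derivation \cite{luk} takes 34 detachment steps. Meredith
\cite{meredith} recast it in CD and saved one step. Pfenning \cite{pfenning}
proposed the problem as a challenge for automated provers, and Wos et al.\
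\cite{wos} reported a solution with \textit{OTTER}. The goal \Syll{} is problem
\textit{LCL038-1} of the TPTP library.

Wernhard and Bibel analyzed the historic proofs and first shortened them
slightly \cite{wb-cade}. A structural pattern seen in these proofs then led
Wernhard's prover \textit{SGCD} to a proof of \Syll{} with compacted size~22,
tree size~64 and height~22. Seven further steps for \Peirce{} and \Simp{} give
$D_{\mathsf{29}}$; see \cite[Sect.~4.6]{cdtools} and \cite[Sect.~6.3]{wb}. Later
work has carried the approach to \textit{Metamath} and to theorem generation
\cite{wz,gen}. We know of no subsequent improvement of these values.

If combinators are admitted as additional leaves, the proof of \Syll{} can be
compressed to a term with compacted size~19, tree size~119 and height~15
\cite[Sect.~4.7]{cdtools}. These leaves act as additional axioms, so the
figures are not comparable with ours. Throughout this paper every leaf is
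{\L}ukasiewicz's axiom.

\section{A Formal Basis for Checking CD Proofs}
\label{sec-basis}

\subsection{D-Terms and their Dimensions}

We adopt the terminology of \cite{wb,cdtools}, specialized to one axiom.

\begin{defn}
A \emph{D-term} is either the symbol~$1$ or a \emph{compound} term $\D(d,e)$,
where $d$ and $e$ are D-terms. Its \emph{dimensions} are $\dims{c,t,h}$, where
the \emph{compacted size}~$c$ is the number of its distinct compound subterms,
the \emph{tree size}~$t$ is the number of occurrences of $\D$, and the
\emph{height}~$h$ is the largest number of occurrences of $\D$ on a branch. For
a finite set of D-terms, $c$ counts the distinct compound subterms of all
members together, $t$ is the sum of the tree sizes, and $h$ is the maximum of
the heights.
\end{defn}

We mostly write D-terms in Polish notation, with dots separating numerals. Thus
$\D\D4.1.\n$ is $\D(\D(4,1),\n)$. A numeral other than~$1$ abbreviates the
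D-term of an earlier line. The symbol~$\n$ is another name for~$1$. Following
Meredith, we use it where the choice of the minor premise does not matter. Such
steps are counted like all others.

\subsection{Formulas Proven by a D-Term}

The \emph{most general theorem} $\mgt(d)$ is determined up to renaming of
variables. For $d=1$ it is the axiom. To obtain $\mgt(\D(d,e))$, rename
$\mgt(d)$ and $\mgt(e)$ apart, take a fresh variable~$\xi$, and apply to $\xi$ a
most general unifier of $\mgt(d)$ and $\mgt(e)\to\xi$. The result is undefined
if one of the two premises is undefined or there is no unifier. A D-term $d$ is
a \emph{CD proof} of a formula~$F$ if $\mgt(d)$ is defined and has $F$ as a
substitution instance.

For checking, it is easier to work with explicitly given instances.

\begin{defn}
\label{def-vdash}
Let $\vdash$ be the least relation between D-terms and formulas such that
$1\vdash F$ for all instances $F$ of the axiom and the following rule holds.
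\begin{description}
\item[\rdet:] If $d\vdash F\to G$ and $e\vdash F$, then $\D(d,e)\vdash G$.
\end{description}
\end{defn}

The next proposition is the familiar principal type property of CD
\cite{hindley}. We include the short argument for the direction that we need.

\begin{prop}
\label{prop-lift}
If $d\vdash F$, then $d\vdash F\sigma$ for all substitutions $\sigma$, and $d$
is a CD proof of~$F$.
\end{prop}
\begin{proof}
Both claims follow by induction on~$d$, the first one immediately. The second
is clear for $d=1$. Suppose that $\D(d,e)\vdash G$ is obtained from
$d\vdash F\to G$ and $e\vdash F$. By the induction hypothesis, $F\to G$ and $F$
are instances of $\mgt(d)$ and $\mgt(e)$. After renaming apart, the two
instantiating substitutions and $\xi\mapsto G$ combine to a unifier of $\mgt(d)$
and $\mgt(e)\to\xi$. Hence a most general unifier $\tau$ exists, and $G$ is an
instance of $\xi\tau=\mgt(\D(d,e))$.
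\end{proof}

\subsection{Recurring Steps}

Most formulas in our derivations have the shape of the consequent of the axiom.

\begin{defn}
For formulas $F,G,H$ let $[F,G,H]$ denote $(F\to G)\to H\to G$.
\end{defn}

The instances of the axiom are then the formulas $((A\to B)\to C)\to[C,A,S]$.
The following lemma collects the ways in which we use it.

\begin{lem}[Steps with the Axiom]
\label{lem-steps}
Let $d$ be a D-term, let $A,B,C,F,G,H,S$ be formulas, and let $\xi,\eta,\zeta$
be distinct variables that occur in none of them.
\begin{description}
\item[\rmaj:] If $d\vdash(A\to B)\to C$, then $\D1d\vdash[C,A,S]$. In
  particular,
  \[d\vdash[F,G,H]\quad\text{implies}\quad\D1d\vdash[H\to G,\,F,\,S].\]
\item[\rmin:] If $d\vdash[(A\to B)\to C,\,[C,A,S],\,H]$, then
  $\D d1\vdash H\to[C,A,S]$.
\item[\rdrop:] If $d\vdash\zeta\to F$, then $\D d\n\vdash F$.
\item[\rmove:] If $d\vdash[X,\,\eta\to S\to A,\,\zeta]$, where $X$ is
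  $\xi\to C$ or $(A\to B)\to C$, then $\D\D d1\n\vdash[C,A,S]$.
\end{description}
\end{lem}
\begin{proof}
The first two rules are \rdet{} with the axiom instance
$((A\to B)\to C)\to[C,A,S]$ as major and as minor premise, respectively. For
\rdrop, substitute the axiom for $\zeta$ and apply \rdet. For \rmove, substitute
$C\to A$ for $\eta$ and $A\to B$ for $\xi$. For both forms of~$X$ this gives
$d\vdash[(A\to B)\to C,\,[C,A,S],\,\zeta]$. Now apply \rmin{} and then \rdrop.
\end{proof}

\section{Constructing Shorter Proofs}
\label{sec-proofs}

We present one list of lines, divided among three figures. Line~$i$ shows a
formula~$F_i$, a D-term~$d_i$, the rules that justify $d_i\vdash F_i$, and the
tree size~$t$ and height~$h$ of the fully expanded~$d_i$. The last two columns
are computed from
\[t(\D(d,e))=1+t(d)+t(e),\qquad h(\D(d,e))=1+\max(h(d),h(e)).\]
Inside formulas, the letters $p,q,\ldots,y$ are distinct variables. We use
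these abbreviations.
\[
\begin{array}{lcl@{\qquad\qquad}lcl}
Z &=& s\to p\to q, & Z' &=& u\to(p\to r)\to Z,\\
Y &=& Z\to t\to r, & E &=& Y\to t\to r,\\
N &=& Z\to(r\to t)\to p, & N' &=& Z'\to((N\to r)\to t)\to p\to r,\\
K &=& s\to(x\to y)\to q, & P &=& (p\to q)\to p.
\end{array}
\]
Substitutions are written postfix. They act simultaneously, and also on the
variables hidden in abbreviations. By Proposition~\ref{prop-lift} a premise may
be instantiated before a rule is applied. Note that $(p\to r)\to[r,q,p]$ is
\Syll{} up to renaming and that $P\to p$ is \Peirce.

\subsection{Reducing the Compacted Size}
\label{subsec-compacted}

Lines 1--22 of Fig.~\ref{fig-c} are the proofs of \Syll{} and \Peirce{} from
$D_{\mathsf{29}}$ \cite{cdtools,wb}, which we verify again in our notation. The
new line is~23. While $D_{\mathsf{29}}$ spends two more steps on \Simp, one is
enough, because the antecedent of line~5 unifies with \Peirce.

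\begin{figure}[H]
\[
\begin{array}{rlllrr}
 & \text{Formula} & \text{D-term} & \text{Rules} & t & h\\\midrule
1. & ((p\to q)\to r)\to[r,p,s] & 1 & & 0 & 0\\
2. & [[r,p,s],\ p\to q,\ t] & \D1.1 & \rmaj & 1 & 1\\
3. & [t\to p\to q,\ [r,p,s],\ u] & \D1.2 & \rmaj & 2 & 2\\
4. & [u\to[r,p,s],\ t\to p\to q,\ v] & \D1.3 & \rmaj & 3 & 3\\
5. & [[r,p,s],\ q,\ p] & \D\D4.1.\n & \rmove & 5 & 5\\
6. & p\to[s\to p,\ r,\ t] & \D5.1 & \rmin & 6 & 6\\
7. & [[Z,r,t],\ p,\ u] & \D1.6 & \rmaj & 7 & 7\\
8. & [u\to p,\ [Z,r,t],\ v] & \D1.7 & \rmaj & 8 & 8\\
9. & [v\to[Z,r,t],\ u\to p,\ w] & \D1.8 & \rmaj & 9 & 9\\
10. & [w\to u\to p,\ v\to[Z,r,t],\ x] & \D1.9 & \rmaj & 10 & 10\\
11. & [u\to p,\ t\to r,\ Z\to r] & \D\D10.1.\n & \rmove & 12 & 12\\
12. & Y\to[p,r,t] & \D11.1 & \rmin & 13 & 13\\
13. & (p\to t\to r)\to[p\to q,\ r,\ t] & \D12.1 & \rmin & 14 & 14\\
14. & [Y\to u,\ t\to r,\ p\to r] & \D13.12 & \rdet & 28 & 15\\
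15. & [[p,r,t],\ Y\to u,\ v] & \D1.14 & \rmaj & 29 & 16\\
16. & (Z'\to E)\to E & \D\D15.15.\n & \rdet,\rdrop & 60 & 18\\
17. & [E,\ Z',\ v] & \D1.16 & \rmaj & 61 & 19\\
18. & [t\to r,\ Z,\ p\to r] & \D\D17.1.\n & \rmove & 63 & 21\\
{*}\,19. & (p\to r)\to[r,q,p] & \D18.1 & \rmin & 64 & 22\\
20. & [p\to q,\ p,\ t] & \D\D3.1.\n & \rmin,\rdrop & 4 & 4\\
21. & [p,\ p\to q,\ t] & \D12.2 & \rdet & 15 & 14\\
{*}\,22. & P\to p & \D\D21.20.\n & \rdet,\rdrop & 21 & 16\\
{*}\,23. & p\to s\to p & \D5.22 & \rdet & 27 & 17
\end{array}
\]
\caption{A joint proof with compacted size~28. Goals are marked by asterisks.}
\label{fig-c}
\end{figure}

\begin{lem}
\label{lem-c}
For $1\le i\le23$ it holds that $d_i\vdash F_i$.
\end{lem}
\begin{proof}
For the lines not listed below, the indicated rule applies to the premise as
printed. For the others we give the required instances of the premises.
\begin{itemize}
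\item[6.] $F_5\{q\mapsto[s\to p,r,t]\}
  =[(r\to p)\to(s\to p),\ [s\to p,r,t],\ p]$.
\item[7.] $F_6\{p\mapsto p\to q\}=(p\to q)\to[Z,r,t]$.
\item[12.] $F_{11}\{u\mapsto r\to q,\ t\mapsto p\to r,\ r\mapsto t\to r\}
  =[(r\to q)\to p,\ [p,r,t],\ Y]$.
\item[13.] We have $F_{12}=[Z,\ t\to r,\ p\to r]$. Under
  $\{s\mapsto r\to q,\ t\mapsto(p\to q)\to r,\ r\mapsto t\to r\}$ this becomes
  $[(r\to q)\to(p\to q),\ [p\to q,r,t],\ p\to t\to r]$.
\item[14.] $F_{13}\{p\mapsto Y,\ q\mapsto u,\ t\mapsto p\to r,\ r\mapsto t\to r\}
  =F_{12}\to F_{14}$.
\item[16.] The substitution
  \[\{p\mapsto p\to r,\ q\mapsto Z,\ r\mapsto t\to r,\ s\mapsto u,\
    t\mapsto Y,\ u\mapsto E\}\]
  maps $Z$ to $Z'$, $Y$ to $Z'\to E$, and $[p,r,t]$ to $[p,r,t]\to E$. It thus
  turns $F_{15}$ into the major premise $[[p,r,t]\to E,\ F_{16},\ v]$. The minor
  premise is
  \[F_{15}\{u\mapsto t\to r,\ v\mapsto Z'\to E\}=([p,r,t]\to E)\to F_{16}.\]
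\item[19.] $F_{18}\{t\mapsto q\to q,\ s\mapsto r\to q\}
  =[(q\to q)\to r,\ [r,q,p],\ p\to r]$.
\item[20.] $F_3\{t\mapsto p\to q,\ r\mapsto p\to q,\ s\mapsto t\}
  =[(p\to q)\to(p\to q),\ [p\to q,p,t],\ u]$.
\item[21.] $F_{12}\{s\mapsto[r,p,s],\ r\mapsto p\to q\}=F_2\to F_{21}$.
\item[22.] $F_{21}\{p\mapsto P,\ q\mapsto p\}=[P,\ P\to p,\ t]$ and
  $F_{20}\{t\mapsto P\}=P\to P\to p$.
\item[23.] Let $Q=(((s\to p)\to p)\to(s\to p))\to(s\to p)$. Then
  \[F_5\{q\mapsto s\to p,\ r\mapsto s\to p\}=Q\to F_{23}
    \quad\text{and}\quad
    F_{22}\{p\mapsto s\to p,\ q\mapsto p\}=Q.\qedhere\]
\end{itemize}
\end{proof}

Taken by itself, $d_{23}$ has compacted size~19, whereas the proof of \Simp{}
that it replaces has compacted size~6. The gain comes entirely from sharing.
The reductions of \cite[Sect.~4.3]{wb} cannot perform this replacement, since
they replace a subproof only by one that is smaller on its own.

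\subsection{Reducing the Tree Size}
\label{subsec-tree}

The two copies of $d_{15}$ in line~16 account for 58 of the 64 inner nodes
of~$d_{19}$. The purpose of that line is to make $Z'$ available for the
\rmove{} step in line~18. Figure~\ref{fig-t} reaches a formula that serves the
same purpose, $F_{34}$, from two different lemmas with tree sizes 16 and~23.
The second of them is
\[F_{33}=(p\to r)\to((s\to p\to q)\to(r\to t)\to p)\to r.\]
It is a relative of {\L}ukasiewicz's thesis~25,
$(p\to r)\to((p\to q)\to r)\to r$, but has $Z$ in the place of $p\to q$. The
extra antecedent~$s$ of~$Z$ later becomes the second antecedent of \Syll.

This route arrives at $[r,Z,p\to r]$ rather than $[t\to r,Z,p\to r]$. Lines
37--41 supply the missing antecedent. They cost 6 steps, against the 20 steps
saved before.

\begin{figure}[H]
\[
\begin{array}{rlllrr}
 & \text{Formula} & \text{D-term} & \text{Rules} & t & h\\\midrule
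24. & [[K,r,t],\ y,\ x] & \D\D9.1.\n & \rmove & 11 & 11\\
25. & [x\to y,\ [K,r,t],\ u] & \D1.24 & \rmaj & 12 & 12\\
26. & [u\to[K,r,t],\ x\to y,\ v] & \D1.25 & \rmaj & 13 & 13\\
27. & [v\to x\to y,\ u\to[K,r,t],\ w] & \D1.26 & \rmaj & 14 & 14\\
28. & [x\to y,\ t\to r,\ K\to r] & \D\D27.1.\n & \rmove & 16 & 16\\
29. & [t\to p,\ p\to q,\ s] & \D1.20 & \rmaj & 5 & 5\\
30. & [Z,\ t\to p,\ v] & \D1.29 & \rmaj & 6 & 6\\
31. & [u\to N\to r,\ p,\ r\to t] & \D\D25.30.\n & \rdet,\rdrop & 20 & 14\\
32. & [(r\to t)\to p,\ u\to N\to r,\ v] & \D1.31 & \rmaj & 21 & 15\\
33. & [p,\ r,\ N] & \D\D32.1.\n & \rmove & 23 & 17\\
34. & [Z',\ r,\ N] & \D28.33 & \rdet & 40 & 18\\
35. & [N\to r,\ Z',\ v] & \D1.34 & \rmaj & 41 & 19\\
36. & [r,\ Z,\ p\to r] & \D\D35.1.\n & \rmove & 43 & 21\\
37. & [(p\to r)\to Z,\ r,\ t] & \D1.36 & \rmaj & 44 & 22\\
38. & [t\to r,\ (p\to r)\to Z,\ u] & \D1.37 & \rmaj & 45 & 23\\
39. & [Z',\ t\to r,\ v] & \D1.38 & \rmaj & 46 & 24\\
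40. & [v\to t\to r,\ Z',\ w] & \D1.39 & \rmaj & 47 & 25\\
41. & [t\to r,\ Z,\ p\to r] & \D\D40.1.\n & \rmove & 49 & 27\\
{*}\,42. & (p\to r)\to[r,q,p] & \D41.1 & \rmin & \mathbf{50} & 28\\
43. & [(x\to y)\to q,\ y,\ x] & \D\D30.1.\n & \rmove & 8 & 8\\
44. & [x\to y,\ (x\to y)\to q,\ t] & \D1.43 & \rmaj & 9 & 9\\
{*}\,45. & P\to p & \D\D44.20.\n & \rdet,\rdrop & 15 & 11\\
{*}\,46. & p\to s\to p & \D\D2.20.\n & \rdet,\rdrop & 7 & 6
\end{array}
\]
\caption{A proof of \Syll{} with tree size~50, and small proofs of the other
two goals.}
\label{fig-t}
\end{figure}

\begin{lem}
\label{lem-t}
For $24\le i\le46$ it holds that $d_i\vdash F_i$.
\end{lem}
\begin{proof}
As before, we list only the lines whose premises have to be instantiated.
\begin{itemize}
\item[24.] $F_9\{p\mapsto x\to y\}=[v\to[K,r,t],\ u\to x\to y,\ w]$.
\item[31.] The substitution
  \[\{x\mapsto Z,\ y\mapsto(r\to t)\to p,\ s\mapsto u,\ q\mapsto r,\
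    r\mapsto p,\ t\mapsto r\to t,\ u\mapsto v\}\]
  maps $x\to y$ to $N$ and $K$ to $u\to N\to r$. It thus turns $F_{25}$ into the
  major premise $[N,F_{31},v]$. The minor premise is
  \[F_{30}\{t\mapsto r\to t,\ v\mapsto(u\to N\to r)\to p\}=N\to F_{31}.\]
\item[34.] We have $F_{28}=((x\to y)\to t\to r)\to[K,r,t]$. The substitution
  $\{x\mapsto p,\ y\mapsto r,\ t\mapsto N,\ s\mapsto u,\ q\mapsto Z\}$ maps $K$
  to $Z'$ and hence $F_{28}$ to $F_{33}\to F_{34}$.
\item[42.] Since $F_{41}=F_{18}$, this is the step of line~19.
\item[43.] $F_{30}\{p\mapsto x\to y\}=[s\to(x\to y)\to q,\ t\to x\to y,\ v]$.
\item[45.] $F_{44}\{x\mapsto p\to q,\ y\mapsto p,\ q\mapsto p\}
  =[P,\ P\to p,\ t]$ and $F_{20}\{t\mapsto P\}=P\to P\to p$.
\item[46.] Let $R=((s\to p)\to p)\to s\to p$. Then
  $F_2\{q\mapsto s\to p,\ r\mapsto s\to p\}=[R,F_{46},t]$ and
  $F_{20}\{p\mapsto s\to p,\ q\mapsto p,\ t\mapsto p\}=R\to F_{46}$.\qedhere
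\end{itemize}
\end{proof}

The values 15 and~7 for \Peirce{} and \Simp{} are not new. They are the minimal
tree sizes reported in \cite{wb}, and $d_{46}$ is the proof of \Simp{} in
$D_{\mathsf{29}}$. For readers who wish to run a proof checker, the new proof of
\Syll{} is
\begin{align*}
d_{42}&=\texttt{DDDD1D1D1D1DDD1D}\ \texttt{DDD1D1D1}\,d_{24}\,\texttt{11}\
  \texttt{DDD1DDD1}\,d_{24}\,d_{30}\,\texttt{111}\ \texttt{11111},
  \quad\text{where}\\
d_{24}&=\texttt{DDD1D1D1DDDD1D1D1111111},\\
d_{30}&=\texttt{D1D1DDD1D1111}.
\end{align*}

\subsection{Reducing the Height}
\label{subsec-height}

In Fig.~\ref{fig-t}, the rule \rmaj{} followed by \rmove{} leads from line~31
to line~33, and again from line~34 to line~36. Each time it adds three to the
height. Line~50 of Fig.~\ref{fig-h} is a formula that has the same effect in a
single detachment. Its proof has height~14 and can be placed beside that of
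line~31, so it adds nothing to the overall height.

Two further savings use ideas of {\L}ukasiewicz \cite{luk}. Line~52 applies
$F_{33}$ to itself, as he does with his thesis~25. The last step uses his
thesis~9, our line~56, in place of lines 37--42. Lines 20, 29, 30 and 54--56
are his theses 4--9.

\begin{figure}[H]
\[
\begin{array}{rlllrr}
 & \text{Formula} & \text{D-term} & \text{Rules} & t & h\\\midrule
47. & [K,\ y,\ x] & \D\D8.2.\n & \rdet,\rdrop & 11 & 10\\
48. & [x\to y,\ K,\ v] & \D1.47 & \rmaj & 12 & 11\\
49. & [y,\ q,\ (q\to t)\to y] & \D\D48.1.\n & \rmove & 14 & 13\\
50. & (([r,p,s]\to t)\to(p\to q)\to r)\to[r,p,s] & \D49.1 & \rmin & 15 & 14\\
51. & [p,\ r,\ N] & \D50.31 & \rdet & 36 & 15\\
52. & N'\to N\to r & \D51.51 & \rdet & 73 & 16\\
53. & [r,\ Z,\ p\to r] & \D50.52 & \rdet & 89 & 17\\
54. & [v\to t\to p,\ Z,\ w] & \D1.30 & \rmaj & 7 & 7\\
55. & [t\to p,\ q,\ p] & \D\D54.1.\n & \rmove & 9 & 9\\
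56. & p\to[p,r,s] & \D55.1 & \rmin & 10 & 10\\
{*}\,57. & (p\to r)\to[r,q,p] & \D53.56 & \rdet & 100 & \mathbf{18}
\end{array}
\]
\caption{A proof of \Syll{} with height~18.}
\label{fig-h}
\end{figure}

\begin{lem}
\label{lem-h}
For $47\le i\le57$ it holds that $d_i\vdash F_i$.
\end{lem}
\begin{proof}
Lines 48, 54 and~55 need no instantiation. The remaining ones are obtained as
follows.
\begin{itemize}
\item[47.] The major and the minor premise are
  \begin{align*}
  F_8\{p\mapsto x\to y,\ r\mapsto y,\ t\mapsto x,\ u\mapsto[r,x,s]\}
    &=[[r,x,s]\to x\to y,\ F_{47},\ v],\\
  F_2\{p\mapsto x,\ q\mapsto y,\ t\mapsto K\to y\}
    &=([r,x,s]\to x\to y)\to F_{47}.
  \end{align*}
\item[49.] $F_{48}\{x\mapsto q\to t\}
  =[(q\to t)\to y,\ s\to((q\to t)\to y)\to q,\ v]$.
\item[50.] Under $\{y\mapsto(p\to q)\to r,\ q\mapsto[r,p,s]\}$ the formula
  $F_{49}$ becomes
  \[[(p\to q)\to r,\ [r,p,s],\ ([r,p,s]\to t)\to(p\to q)\to r].\]
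\item[51.] Let $U=([p,r,N]\to p)\to(r\to t)\to p$. Then
  $F_{31}\{u\mapsto p\to r\}=U$ and
  \[F_{50}\{p\mapsto r,\ q\mapsto t,\ r\mapsto p,\ s\mapsto N,\ t\mapsto p\}
    =U\to F_{51}.\]
\item[52.] The substitution
  $\{p\mapsto p\to r,\ q\mapsto Z,\ r\mapsto N\to r,\ s\mapsto u\}$ maps $Z$ to
  $Z'$ and $N$ to $N'$. It thus maps $F_{51}$ to
  $[p\to r,\ N\to r,\ N']=F_{51}\to F_{52}$.
\item[53.] Let $V=((N\to r)\to t)\to p\to r$, so that $N'=Z'\to V$. Since
  $Z'\{u\mapsto r\to Z\}=F_{53}$, the minor premise is
  \[F_{52}\{u\mapsto r\to Z\}=(F_{53}\to V)\to N\to r.\]
  The major premise is
  \[F_{50}\{p\mapsto Z,\ q\mapsto(r\to t)\to p,\ s\mapsto p\to r,\ t\mapsto V\}
    =((F_{53}\to V)\to N\to r)\to F_{53}.\]
\item[56.] $F_{55}\{t\mapsto r\to r,\ q\mapsto[p,r,s]\}
  =[(r\to r)\to p,\ [p,r,s],\ p]$.
\item[57.] $F_{53}\{s\mapsto r\to q\}=(r\to[r,q,p])\to F_{57}$ and
  $F_{56}\{p\mapsto r,\ r\mapsto q,\ s\mapsto p\}=r\to[r,q,p]$.\qedhere
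\end{itemize}
\end{proof}

\section{Comparing the New Proofs with the Known Ones}
\label{sec-compare}

By a \emph{joint proof} we mean a set of three D-terms that are CD proofs of
\Syll, \Peirce{} and \Simp, respectively. The preceding lemmas give our main
result.

\begin{thm}[Shorter Proofs from {\L}ukasiewicz's Axiom]
\label{thm-main}
With $\mathit{CCCpqrCCrpCsp}$ as the only axiom and CD as the only rule, there
exist
\begin{enumerate}
\item[(i)] a joint proof with compacted size~$28$;
\item[(ii)] a proof of \Syll{} with tree size~$50$ and a joint proof with tree
  size~$72$;
\item[(iii)] a proof of \Syll{} and a joint proof with height~$18$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemmas \ref{lem-c}--\ref{lem-h} and Proposition~\ref{prop-lift}, the sets
\[J_c=\{d_{19},d_{22},d_{23}\},\qquad
  J_t=\{d_{42},d_{45},d_{46}\},\qquad
  J_h=\{d_{57},d_{45},d_{46}\}\]
are joint proofs.

(i) The compound subterms of $J_c$ correspond to the symbols $\D$ printed in
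Fig.~\ref{fig-c}, no two of which have the same pair of arguments. Of the 22
derived lines, six contain two such symbols, namely lines 5, 11, 16, 18, 20
and~22. The others contain one. The total is~28.

(ii) The members of $J_t$ have tree sizes 50, 15 and~7, with sum~72.

(iii) The members of $J_h$ have heights 18, 11 and~6.
\end{proof}

Table~\ref{tab-compare} gives the full dimensions. The compacted sizes are
counted as in the proof of~(i), over the lines on which the respective goals
depend. As the table shows, each gain is paid for in at least one other
measure.

\begin{table}[H]
\centering
\caption{Dimensions $\dims{c,t,h}$ of proofs from {\L}ukasiewicz's axiom. The
first three rows are taken from \cite{wb,cdtools}. The first refers to
{\L}ukasiewicz's proof after conversion to CD and removal of irrelevant minor
subproofs.}
\label{tab-compare}
\medskip
\begin{tabular}{lll}
Proof & \Syll{} alone & All three goals\\\midrule
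{\L}ukasiewicz \cite{luk} & $\dims{32,435,29}$ & $\dims{34,585,29}$\\
Meredith \cite{meredith} & $\dims{31,491,29}$ & $\dims{33,669,29}$\\
$D_{\mathsf{29}}$ \cite{cdtools,wb} & $\dims{22,64,22}$ & $\dims{29,92,22}$\\
\midrule
$J_c$ & $\dims{22,64,22}$ & $\dims{\mathbf{28},112,22}$\\
$J_t$ & $\dims{36,\mathbf{50},28}$ & $\dims{43,\mathbf{72},28}$\\
$J_h$ & $\dims{32,100,\mathbf{18}}$ & $\dims{39,122,\mathbf{18}}$
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec-conclusion}

The proof $D_{\mathsf{29}}$ is minimal in none of the three standard measures,
and its subproof of \Syll{} is minimal neither in tree size nor in height. The
new proofs were constructed and checked without a theorem prover. In looking
for them we read the axiom as the type of a control operator, in the sense of
Griffin \cite{griffin}. The verification does not depend on that reading.

Large gaps remain. The exhaustive searches reported in \cite{wb} show that a
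proof of \Syll{} needs tree size at least~24 and compacted size at least~12.
The minimal tree size therefore lies between 24 and~50. For the minimal
compacted size the range from 12 to~22 is unchanged, and whether 21 steps
suffice is open.

\end{document}
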